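\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\overline{\mathbb{E}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\vct}{\mathbf{v}}
\newcommand{\uvec}{\mathbf{u}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\eps}{\varepsilon}
\newcommand{\br}{\bar\rho}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Equal Memory Is Slow:\\ Sharp Rates for Adam Under Heavy-Tailed Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

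\begin{document}
\maketitle

\begin{abstract}
Under noise with a finite $p$th moment, Adam with $\beta_1=\beta_2$ is known to reach the sign-method rate $T^{-(p-1)/(3p-2)}$ in a gradient metric weighted by its own updates. We determine how much of this guarantee survives in the plain $\ell_1$ norm. For $4/3<p\le2$, the best dimension-free rate of equal-memory Adam is $T^{-(3p-4)/(11p-8)}$, up to a factor $\sqrt{\log T}$. The lower bound allows every deterministic step-size schedule and a tuned offset $\eps$. With finite variance the rate is $T^{-1/7}$, whereas sign methods attain $T^{-1/4}$. If the denominator may remember $\kappa$ times longer than the numerator, the sharp rate becomes $(\kappa T)^{-(3p-4)/(11p-8)}$ over a polynomial range of $\kappa$. The new obstruction is momentum lag, and it is present even when the noise is bounded.
\end{abstract}

\section{Introduction}

Adam and AdamW~\citep{kingma,loshchilov} keep two exponential averages, with decay rates $\beta_1$ and $\beta_2$. Tying the two rates removes a hyperparameter, and it performs well in language-model training~\citep{orvieto}. The tied choice also has a distinguished place in heavy-tailed theory. When the noise has a finite $p$th moment, sign-based methods reduce the $\ell_1$ norm of the gradient at the optimal rate $T^{-(p-1)/(3p-2)}$~\citep{yusign,liuzhou}. In posing the corresponding problem for AdamW, \citet{yuopen} prove that equal-memory Adam has this rate once each gradient coordinate is weighted by the size of its update. They also give a corridor instance on which these weights conceal a large gradient, provided the steps are small enough. How far their weighted guarantee can be strengthened was left open.

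The strongest general lower bound we know is due to \citet{kimfan}. They show that no predictable scalar tuning of Adam beats $T^{-(p-1)/(2p)}$ uniformly in the dimension, while coordinate-wise offsets with comparable memories recover the optimal rate. Their lower bound gives no separation at $p=2$, and they do not prove a matching upper bound. \citet{kim} gives a finite-variance corridor under a cap on the step size. \citet{jin} find sharp rates for the squared gradient norm in fixed dimension, with $\beta_1$ fixed and $\beta_2=1-1/T$. Upper bounds for $p>4/3$ are known for AdaGrad~\citep{liuadagrad} and, under a relaxed notion of stationarity, for a vector form of Adam~\citep{pang}. These results do not identify the cost of a long \emph{first}-moment memory.

We identify that cost and prove matching bounds. Adam needs $\beta_2$ close to one to limit its bias. With equal memory, $\beta_1$ is then close to one as well, and the numerator cannot follow a gradient that keeps changing sign. The best compromise has exponent $(3p-4)/(11p-8)$. At $p=2$ this is $1/7$, against $1/4$ in the bound of \citet{kimfan}; at $p=3/2$ it is $1/17$, against $1/6$. Our bounds also show that a denominator with longer memory than the numerator, the regime singled out by \citet{yuopen} as unresolved, is polynomially faster in the worst case.

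\section{Setup}

We take one stochastic gradient per step and no weight decay. From $\m_0=\vct_0=\mathbf 0$, Adam runs
\begin{equation}\label{eq:adam}
\begin{gathered}
 \m_t=\beta_1\m_{t-1}+(1-\beta_1)\g_t,\qquad
 \vct_t=\beta_2\vct_{t-1}+(1-\beta_2)\g_t\odot\g_t,\\
 \uvec_t=\frac{\m_t}{\sqrt{\vct_t}+\eps_t},\qquad
 \x_{t+1}=\x_t-\eta_t\uvec_t .
\end{gathered}
\end{equation}
Here $\beta_1,\beta_2\in[0,1)$, the scalars $\eta_t,\eps_t\ge0$ are deterministic, and a quotient with zero denominator is zero. We call the offsets \emph{regular} if $\max_{t\le T}\eps_t\le T\min_{t\le T}\eps_t$. This covers every constant offset, including zero, with or without the usual bias corrections.

The problem class is the clean specialization of \citet{yuopen}. Fix $p\in(1,2]$, $\Delta>0$ and positive vectors $\bL,\bsigma\in\R^d$, and let $D=\operatorname{diag}(\bL)$. An \emph{instance} consists of a differentiable $f$ with $f(\x_1)-\inf f\le\Delta$ and
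\begin{equation*}\tag{GC}\label{eq:gc}
 \norm{\nabla f(\x')-\nabla f(\x)}_{D^{-1}}\le\norm{\x'-\x}_D\qquad\text{for all }\x,\x',
\end{equation*}
together with an oracle that, given the history $\F_{t-1}$, satisfies
\begin{equation*}\tag{HT}\label{eq:ht}
 \E[\g_t\mid\F_{t-1}]=\nabla f(\x_t),\qquad
 \E\big[|g_{t,i}-\nabla_if(\x_t)|^p\mid\F_{t-1}\big]\le\sigma_i^p\quad\text{for all }i.
\end{equation*}
Write $L=\norm{\bL}_1$ and $\sigma=\norm{\bsigma}_1$. The stationarity measure is
\[
 R_T=\frac1T\sum_{t=1}^T\E\norm{\nabla f(\x_t)}_1 .
\]
Throughout, $T\ge2$, the symbols $\lesssim,\gtrsim$ hide universal constants, and
\[
 \rho_j=1-\beta_j,\qquad \br_j=\max\{\rho_j,1/T\},\qquad
 \ell=\log(e/\br_2),\qquad s=\sigma\br_2^{\,1/2-1/p}.
\]
The quantity $s$ is the scale to which noise can inflate $\norm{\sqrt{\vct_t}}_1$. Note that $1\le\ell\le\log(eT)$ and $\br_2\ell\le1$.

\section{Sharp Rates}

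\paragraph{Question.}
\emph{Under \eqref{eq:gc} and \eqref{eq:ht}, what is the best bound on $R_T$ that Adam can guarantee when $\beta_1=\beta_2$? How does it change with the memory ratio $\rho_1/\rho_2$?}

\medskip
The answer is governed by
\begin{equation}\label{eq:phi}
 \Phi=s\,\br_2^{\,1/4}+\Big(\frac{s\Delta L}{\br_1T}\Big)^{1/3}.
\end{equation}
The first term comes from bias and the second from momentum lag. All proofs are in Appendix~\ref{app}.

\begin{theorem}[A lower bound for every step-size schedule]\label{thm:lower}
Let $p\in(1,2]$, $\Delta,L,\sigma>0$ and $T\ge\max\{2,\Delta L/\sigma^2,\sigma^2/(\Delta L)\}$. There are a dimension $d\lesssim T^{18}$ and vectors $\bL,\bsigma$ with $\ell_1$ norms $L,\sigma$ for which the following hold.
\begin{enumerate}
\item[(a)] For all $\beta_1\le\beta_2$, all step sizes and all regular offsets, some instance has
\[
 R_T\gtrsim\min\big\{\sigma,\ \sqrt{\Delta L},\ \Phi/\sqrt\ell\big\}.
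\]
\item[(b)] For all $\beta_1,\beta_2$, all step sizes and all offsets, some instance with $|g_{t,i}-\nabla_if(\x_t)|\le\sigma_i$ surely has
\[
 R_T\gtrsim\min\Big\{\sigma,\ \sqrt{\Delta L},\ \Big(\frac{\sigma\Delta L}{\br_1T}\Big)^{1/3}\Big\}.
\]
\end{enumerate}
\end{theorem}

The vectors $\bL,\bsigma$ are fixed before the hyperparameters, so the tuning may use them. Part~(b) shows that a dimension-free $T^{-1/4}$ guarantee requires $1-\beta_1=\Omega(T^{-1/4})$, whatever $\beta_2$ is and even for bounded noise.

\begin{theorem}[A matching upper bound]\label{thm:upper}
Let $\beta_1\le\beta_2$, $\beta_2\ge1/2$, $\eta_t=\eta>0$ and $\eps_t=\eps\in[0,\sigma/d]$. Put $\Gamma=T(\sigma+\sqrt{2\Delta L}+2\eta LT/\sqrt{\rho_2})$. Assume that either
\begin{enumerate}
\item[(i)] $\beta_1=\beta_2$ and $\rho_2T\ge\log(1+\Gamma/(\rho_2\sigma))$, or
\item[(ii)] $\eps>0$ and $\rho_2T\ge\log(1+\Gamma/\eps)$.
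\end{enumerate}
Then every instance satisfies
\begin{equation}\label{eq:upper}
 R_T\lesssim\frac{\Delta}{\eta T}+\sqrt{\frac{s\Delta}{\eta T}}+\frac{\eta L}{\rho_1}
 +s\big(\rho_2^{1/4}+\rho_1^{1/2}\big).
\end{equation}
In particular, if $\rho_1^2\le\rho_2$, $\Phi\le\sigma$ and $\eta=(\rho_1/L)\,(s\Delta L/(\rho_1T))^{1/3}$, then $R_T\lesssim\Phi$.
\end{theorem}

To compare memory ratios, let $R_T^\star(\kappa)$ be the infimum of the worst-case $R_T$ over all step sizes, regular offsets and decay rates with $\rho_2\le\rho_1\le\kappa\rho_2$. The worst case is over instances with the vectors $\bL,\bsigma$ of Theorem~\ref{thm:lower}.

\begin{corollary}[The price of equal memory]\label{cor:rate}
Fix $p\in(4/3,2]$, $\Delta,L,\sigma>0$ and $0\le k<\min\{\frac{2p}{9p-8},\frac{7p-8}{4p}\}$; the value $k=1/4$ is always allowed. For all large $T$ and all $1\le\kappa\le T^k$,
\[
 \frac{\sigma}{\sqrt{\log T}}\Big(\frac{\Delta L}{\sigma^2\kappa T}\Big)^{\frac{3p-4}{11p-8}}
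 \ \lesssim\ R_T^\star(\kappa)\ \lesssim\
 \sigma\Big(\frac{\Delta L}{\sigma^2\kappa T}\Big)^{\frac{3p-4}{11p-8}} .
\]
For $\kappa=1$, a constant step size with $\eps=0$ achieves the upper bound in every dimension and for all $\bL,\bsigma$ with the given norms.
\end{corollary}

The weighted benchmark of \citet[Proposition~1]{yuopen} can therefore be converted into an $\ell_1$ guarantee with exponent $(3p-4)/(11p-8)$, and with no larger one. For $p\le4/3$ we have $\Phi\ge\sigma$, so no polynomial rate survives. Reaching the best exponent requires retuning. Their parameters have $\rho_1=\rho_2$ of order $T^{-p/(3p-2)}$ and $\eta$ of order $\sqrt{\rho_1/T}$. Every term in \eqref{eq:upper} is then $O(s\rho_2^{1/4})$, so for $p>4/3$ and $\eps\le\sigma/d$ the two theorems give the exponent $(3p-4)/(12p-8)$. At $p=2$, a run with weighted error $O(T^{-1/4})$ can thus have plain error $T^{-1/8}$, up to logarithms.

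\begin{remark}
Unequal coordinate scales are needed only to defeat a tuned offset. If $\eps_t=0$, Theorem~\ref{thm:lower} holds with $L_i=L/d$ and $\sigma_i=\sigma/d$, where \eqref{eq:gc} is ordinary Euclidean smoothness. For such balanced problems, \citet{kimfan} obtain the optimal rate with comparable memories and $\eps$ of order $s/d$. Their offset cannot be dropped, even at $p=2$.
\end{remark}

\begin{remark}
The hard instance depends on the horizon and the hyperparameters, and its oracle depends on time, as \eqref{eq:ht} permits. We have not optimized its dimension. Unlike the bound of \citet{kimfan}, ours does not cover time-varying decay rates or history-dependent hyperparameters. We do not claim that $\Phi$ is sharp when $\rho_1^2\gg\rho_2$.
\end{remark}

\section{Technical Barriers}\label{sec:barriers}

A corridor holds Adam only until the iterates reach its end, so large steps escape it. To handle all schedules, we let one quiet coordinate act as a \emph{clock}. It advances at full speed, and its position sets the gradient on a block of noisy coordinates. Larger steps make that gradient reverse sooner, before the momentum has responded to it. This section isolates the ingredients in scalar form, with $L$ and $\sigma$ of order one.

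For $k\le t$, let $\alpha_{t,k}\propto\beta_1^{t-k}$ and $\pi_{t,k}\propto\beta_2^{t-k}$, each normalized to sum to one over $k$. Given scalar inputs $G_k$ and offsets $e_t\ge0$, define
\[
 V_t=\sum_{k\le t}\pi_{t,k}G_k^2,\qquad
 U_t=\frac{\sum_{k\le t}\alpha_{t,k}G_k}{\sqrt{V_t}+e_t},\qquad
 \hat\eta_t=\frac{\eta_t(1-\beta_1^t)}{\sqrt{1-\beta_2^t}},\qquad
 \hat\eps_t=\frac{\eps_t}{\sqrt{1-\beta_2^t}} .
\]
A coordinate of \eqref{eq:adam} that receives $G_1/n,G_2/n,\dots$ moves by $-\hat\eta_tU_t$ at step $t$, with $e_t=n\hat\eps_t$. The clock receives $1/T$ at every step. Started from zero, it is at $-Z_t$ at time $t$, where
\[
 c_t=\frac1{1+T\hat\eps_t},\qquad \zeta_t=\hat\eta_tc_t,\qquad Z_t=\sum_{k<t}\zeta_k .
\]
Since $R_T$ does not involve $\x_{T+1}$, we set $\eta_T=0$ in the lower bound. Finally, let
\[
 t_0=\lceil T/2\rceil,\qquad S=\max\{1,\ \br_2^{\,1/2-1/p}\ell^{-1/p}\}\le\br_2^{\,-1/2}.
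\]

\begin{proposition}[Momentum lag]\label{prop:lag}
Let $0<A\le1$, $n\ge3T^2$ and $e_t=n\hat\eps_t$. There are independent inputs $G_t$ with means $a_t$ such that $1\le|G_t|\le3T$, $\E|G_t-a_t|^p\le8$, and the following hold with $W_t=\hat\eta_ta_t\E U_t$.
\begin{enumerate}
\item[(i)] $|a_t|\le A$, \ $|a_t-a_k|\le|Z_t-Z_k|$, \ and $\sum_{t\le T}|a_t|\ge AT/4$.
\item[(ii)] $|\E U_t|\le A/(1+e_t)\le c_t$ for all $t$, and $|\E U_t|\le3Ac_t/S$ for $t\ge t_0$.
\item[(iii)] $\sum_{k<t_0}|W_k|\le2A^2$, and for every $t\le T$,
\[
 \sum_{k\le t}(W_k-\zeta_k^2)\le4A^2+24A^3\br_1T/S .
\]
\end{enumerate}
If $S$ is replaced by $1$, one can also arrange that $|G_t-a_t|=2$.
\end{proposition}

Here $W_t$ is the first-order decrease of the objective, and $\zeta_t^2$ is an amount that curvature along the clock can give back. The right side of (iii) does not involve the step sizes. Equating it with $\Delta$ gives the second term of \eqref{eq:phi}.

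The first term combines two known ideas. Outliers stored in the denominator slow down descent, as in the corridor of \citet{yuopen}. Rare outliers can also make Adam move uphill~\citep{reddi}, and this ascent can pay for descent elsewhere~\citep{kimfan,jin}. We need a version of the ascent in which outliers recur on the time scale of the memory.

\begin{proposition}[Uphill drift]\label{prop:up}
Let $\beta_1\le\beta_2$, $b>0$, $H=\lceil20\ell/\br_2\rceil$ and $\delta=1/(100H)$. Let the $G_t$ be independent, equal to $b(2/\delta-1)$ with probability $\delta$ and to $-b$ otherwise. Then $\E G_t=b$ and $\E|G_t-b|^p\le8b^p\delta^{1-p}$. Moreover, $\E U_t\le-1/7$ whenever $e_t\le b$.
\end{proposition}

It remains to place these sequences on a single smooth function. We use the extension formula of \citet{azagra}, and include its short proof because we also need nonnegativity. \citet{drori} used interpolation along a prescribed trajectory to prove lower bounds for SGD.

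\begin{proposition}[Interpolation]\label{prop:interp}
Suppose that finitely many triples $(y_t,F_t,P_t)\in\R^3\times\R\times\R^3$ satisfy, for all $t$ and $k$,
\[
 \norm{P_t-P_k}_2\le\norm{y_t-y_k}_2,\qquad
 |F_t-F_k-\ip{P_k}{y_t-y_k}|\le2\norm{y_t-y_k}_2^2,\qquad
 F_t\ge\norm{P_t}_2^2 .
\]
Then some $F\ge0$ with $12$-Lipschitz gradient has $F(y_t)=F_t$ and $\nabla F(y_t)=P_t$ for all $t$.
\end{proposition}

The upper bound needs a different treatment of the lag. The weighted proof of \citet{yuopen} charges the tracking error $\eta L/\rho_1$ inside the descent inequality. Removing the weights afterwards would turn it into $\sqrt{s\eta L/\rho_1}$. We instead use descent to control $\sum_im_{t,i}^2/(\sqrt{v_{t,i}}+\eps)$, which costs no tracking error. We remove the weights from the momentum first, and only then compare the momentum with the gradient. The lag therefore enters \eqref{eq:upper} linearly.

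\appendix

\section{Derivations Behind the Bounds}\label{app}

\paragraph{Two estimates for the weights.}
Since $\sum_{j<t}\beta_2^j\le\min\{1/\rho_2,T\}$, we have $\pi_{t,k}\ge\br_2\beta_2^{t-k}$. Also, $\beta_i^j\ge1-j\rho_i\ge1/2$ for integers $0\le j<\lceil1/(2\br_i)\rceil$, and $\lceil1/(2\br_i)\rceil\le t_0$. Hence, for $t\ge t_0$,
\begin{equation}\label{eq:weights}
 \alpha_{t,k}\le4\br_1\quad\text{for all }k\le t,\qquad
 \pi_{t,k}\ge\br_2/2\quad\text{for }0\le t-k<\lceil1/(2\br_2)\rceil .
\end{equation}

\paragraph{Proof of Proposition~\ref{prop:lag}.}
\emph{The means.} For $z_0\in\{0,A\}$, put $z_t=Z_t-Z_{t_0}+z_0$. Let $w_t=\operatorname{dist}(z_t,2A\mathbb Z)$ if $z_t\ge0$, and $w_t=0$ otherwise. For $t\ge t_0$, the two choices of $z_0$ give values of $w_t$ that sum to $A$. We can thus fix $z_0$ so that $\sum_tw_t\ge AT/4$.

Define the epochs $I_j=\{t\le T:2Aj\le z_t<2A(j+1)\}$ for $j\ge0$. They are intervals of time, possibly empty, and $t_0\in I_0$. Set $a_t=\chi_tw_t$, where $\chi_t\in\{\pm1\}$ is constant on each epoch and equals $1$ up to the end of $I_0$. The later signs are chosen below. For any such signs, $a_t$ is a $1$-Lipschitz function of $Z_t$. This proves (i).

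\emph{The noise.} Let $q=\br_2\ell\in[1/T,1]$. Take independent symmetric $X_t$ with $|X_t|=2q^{-1/p}$ with probability $q$, which we call an outlier, and $|X_t|=2$ otherwise. Set $G_t=\chi_t(w_t+X_t)$. Then $\E|X_t|^p\le2^{p+1}\le8$ and $1\le|G_t|\le3T$, and $|G_t|\ge q^{-1/p}$ at an outlier.

The reciprocal denominator $h_t=1/(\sqrt{V_t}+e_t)$ does not depend on the signs. Since $1\le\sqrt{V_t}\le3T$ and $n\ge3T^2$, it satisfies $h_t\le1/(1+e_t)\le c_t$ and $h_t\le c_t/\sqrt{V_t}$. Let $t\ge t_0$. The last $\lceil1/(2\br_2)\rceil$ inputs contain no outlier with probability at most $\exp(-\ell/2)\le\sqrt{\br_2}\le1/S$. If they contain one, then \eqref{eq:weights} and $V_t\ge1$ give $\sqrt{V_t}\ge S/\sqrt2$. Therefore
\begin{equation}\label{eq:h}
 \E h_t\le3c_t/S\qquad(t\ge t_0).
\end{equation}
If instead $|X_t|=2$ always, then \eqref{eq:h} holds with $S=1$, and the rest of the proof is unchanged.

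\emph{The response.} We have
\[
 \E U_t=\sum_{k\le t}\alpha_{t,k}\chi_k\varphi_{t,k},\qquad \varphi_{t,k}=\E[(w_k+X_k)h_t],
\]
and $\varphi_{t,k}$ does not depend on the signs. We claim that
\begin{equation}\label{eq:resp}
 0\le\varphi_{t,k}\le w_k\,\E h_t .
\end{equation}
Condition on $|X_k|=M$ and on all the other inputs. Let $h^\pm$ be the value of $h_t$ when $X_k=\pm M$. Then $h^+\le h^-$, because $w_k\ge0$. This gives $\E[X_kh_t]\le0$ and hence the upper bound. For the lower bound, the map $z\mapsto z/(\sqrt{C+\pi_{t,k}z^2}+e_t)$ is odd and nondecreasing for each $C\ge0$. Its values at $w_k+M$ and $w_k-M$ thus have a nonnegative sum. Now (ii) follows from \eqref{eq:resp} and the bounds on $h_t$. In particular, $|W_t|\le\zeta_tw_t$.

\emph{The signs.} Let $t$ be the last element of an epoch. Either $t=T$ and $W_t=0$, or $z_t+\zeta_t$ reaches the next multiple of $2A$, so that $w_t\le\zeta_t$. In both cases $W_t-\zeta_t^2\le0$. Let $I_j^\circ$ be $I_j$ without its last element. Then
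\begin{equation}\label{eq:epoch}
 \sum_{t\in I_j^\circ}|W_t|\le\sum_{t\in I_j^\circ}\zeta_tw_t\le2A^2 .
\end{equation}
Every $k<t_0$ with $w_k\ne0$ belongs to $I_0^\circ$, which proves the first claim in (iii).

Consider the nonempty epochs $I_j$, $j\ge1$, in order. They lie after $t_0$. If $I_j$ is given the sign $\chi$, then
\[
 \sum_{t\in I_j^\circ}W_t
 =\chi\sum_{t\in I_j^\circ}\hat\eta_tw_t\sum_{k<\min I_j}\alpha_{t,k}\chi_k\varphi_{t,k}
 +\sum_{t\in I_j^\circ}\hat\eta_tw_t\sum_{k\in I_j,\,k\le t}\alpha_{t,k}\varphi_{t,k}.
\]
The coefficient of $\chi$ is a number determined by the earlier signs. Choose $\chi$ to make the first term nonpositive. By \eqref{eq:weights}--\eqref{eq:epoch}, the second term is at most
\[
 2A^2\cdot|I_j|\cdot4\br_1\cdot3A/S=24A^3\br_1|I_j|/S .
\]
To bound a partial sum, use this estimate on the completed epochs with $j\ge1$, and use \eqref{eq:epoch} on $I_0$ and on the current epoch. Since $\sum_j|I_j|\le T$, this proves (iii).\qed

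\paragraph{Proof of Proposition~\ref{prop:up}.}
The variable $G_t-b$ equals $2b(1-\delta)/\delta$ with probability $\delta$ and $-2b$ otherwise. This gives the mean and the moment bound. Call the positive value of $G_t$ an outlier.

With probability at least $0.99$, no time in $(t-H,t]$ carries an outlier. Earlier times exist only if $t>H$. In that case $\br_2=\rho_2$, and their total weight under either $\alpha$ or $\pi$ is at most $\beta_2^H\le(\rho_2/e)^{20}$. Since $2/\delta\le4200/\br_2^{\,2}$, we then have $(2/\delta)^2\beta_2^H\le1$. So on this event the numerator of $U_t$ is at most $-b/2$, and $V_t\le2b^2$. As $e_t\le b$, it follows that $U_t\le-1/6$.

On every outcome, the positive part $U_t^+$ is at most the sum of $\alpha_{t,k}/\sqrt{\pi_{t,k}}$ over the outlier times $k$ with $\alpha_{t,k}>0$. Using $\pi_{t,k}\ge\br_2\beta_1^{t-k}$, we get
\[
 \E U_t^+\le\frac{\delta}{\sqrt{\br_2}}\cdot\frac{\sum_{j<t}\beta_1^{j/2}}{\sum_{j<t}\beta_1^j}
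 \le\frac{2\delta}{\sqrt{\br_2}}\le\frac1{1000}.
\]
Hence $\E U_t\le-0.99/6+0.001\le-1/7$.\qed

\paragraph{Proof of Proposition~\ref{prop:interp}.}
Norms in this proof are Euclidean. Define
\[
 Q_t^\pm(y)=F_t+\ip{P_t}{y-y_t}\pm6\norm{y-y_t}^2 .
\]
The affine parts for indices $t$ and $k$ differ by at most
\[
 2\norm{y_t-y_k}^2+\norm{y_t-y_k}\,\norm{y-y_t}\le6\norm{y-y_t}^2+6\norm{y-y_k}^2 .
\]
Thus $Q_k^-\le Q_t^+$ for all $t,k$. Also $Q_t^+\ge F_t-\norm{P_t}^2/24\ge0$.

Let $\Psi$ be the convex envelope of $\psi=\min_tQ_t^++6\norm{\cdot}^2$, and put $F=\Psi-6\norm{\cdot}^2$. Both $6\norm{\cdot}^2$ and the affine functions $Q_k^-+6\norm{\cdot}^2$ are convex minorants of $\psi$. Hence $F\ge0$ and $Q_t^-\le F\le Q_t^+$, which gives the prescribed values and gradients.

As a minimum of quadratics with Hessian $24I$, the function $\psi$ satisfies $\psi(y+z)+\psi(y-z)-2\psi(y)\le24\norm z^2$. Translating all points of a convex combination by $\pm z$ shows that $\Psi$ satisfies the same inequality. Since $\Psi$ is convex, $F$ is continuous and $|F(y+z)+F(y-z)-2F(y)|\le12\norm z^2$. Every mollification of $F$ therefore has Hessian norm at most $12$. Passing to the limit shows that $\nabla F$ exists and is $12$-Lipschitz.\qed

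\paragraph{Proof of Theorem~\ref{thm:lower}.}
\emph{Normalization.} Rescale $\x$ by $\sigma/L$ and $f$ by $\sigma^2/L$, and rescale the step sizes and offsets accordingly. We may then assume that $L=\sigma=1$ and $1/T\le\Delta\le T$.

Use three blocks of coordinates, numbered $0,1,2$, with sizes
\[
 n_0=1,\qquad n_1=10^{13}T^{11},\qquad n_2=2n_1T^7 .
\]
Put $\omega_i=1/n_j$ for $i$ in block $j$, and take $\bL=\bsigma=\bm\omega/3$. It suffices to construct, for arbitrary allowed hyperparameters, an instance with gap at most $500\Delta$ and with both vectors equal to $500\bm\omega$. Indeed, dividing the objective, the oracle and the offsets by $1500$ leaves the iterates unchanged.

Start at $\x_1=\mathbf0$. Let $Y(\x)\in\R^3$ list the three block averages, and let $f=F\circ Y$. Then $\nabla_if=\partial_jF/n_j$ on block $j$, so $\norm{\nabla f}_1=\norm{\nabla F}_1$. If $\nabla F$ is $12$-Lipschitz and $\Omega=\operatorname{diag}(\bm\omega)$, then
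\[
 \norm{\nabla f(\x')-\nabla f(\x)}_{\Omega^{-1}}
 \le12\norm{Y(\x')-Y(\x)}_2\le12\norm{\x'-\x}_\Omega .
\]
So \eqref{eq:gc} holds with $500\bm\omega$. Below, $B_1,\dots,B_T$ are independent Bernoulli variables with mean $1/(4T)$. They all vanish with probability at least $3/4$.

\emph{Very large steps.} Suppose that $\zeta_t>T$ for some $t<T$. Take $F(y)=\frac12\min\{y^{(0)}+Z_t,0\}^2$, where $y^{(0)}$ is the block-$0$ component. At step $k$, return the exact gradient plus $1/T-4B_k$ on block $0$. This noise is centered and bounded by $4$. If all $B_k$ vanish, block $0$ follows the clock up to time $t+1$, when its gradient has magnitude $\zeta_t$. Hence $R_T\ge3/4$, which proves both parts of the theorem in this case. From now on, assume that $\zeta_t\le T$ for all $t$.

\emph{The inputs.} We first prove (a). With $\delta$ from Proposition~\ref{prop:up}, set
\[
 A_1=\Big(\frac{S\Delta}{\br_1T}\Big)^{1/3},\quad
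 A_2=\sqrt{S\delta^{1-1/p}},\quad
 A=\min\{1,\sqrt\Delta,\max\{A_1,A_2\}\},\quad b=\frac{21A^2}S .
\]
Then $A\ge1/T$ and $T^{-3}\le b\le21A$. Since $S\ge s\ell^{-1/p}$ and $\delta\gtrsim\br_2/\ell$, we have $\max\{A_1,A_2\}\gtrsim\Phi/\sqrt\ell$. It is thus enough to show that $R_T\ge A/16$.

Block $0$ has the constant input $1/T$. Block $2$ has the inputs of Proposition~\ref{prop:lag} with $n=n_2$. The inputs of block $1$ depend on which of three cases occurs.
\begin{enumerate}
\item If $A\le A_1$, the inputs are zero.
\item If $A>A_1$ and $n_1\hat\eps_t\le b$ for all $t$, the inputs are those of Proposition~\ref{prop:up}. Here $A\le A_2$, so $b\le21\delta^{1-1/p}$ and their centered $L^p$ norm is at most $168$.
\item Otherwise, the inputs are again zero.
\end{enumerate}
Let $b'$ be the mean input of block $1$, so $b'=b$ in Case~2 and $b'=0$ otherwise.

In the \emph{ideal run}, each coordinate $i$ of block $j$ receives $G_t^{(i)}/n_j$, where $(G^{(i)}_t)_t$ is an independent copy of that block's input sequence. Write $U_t^{(j)}$ for the scalar response in block $j$, and $y_t\in\R^3$ for the expected vector of block averages at time $t$. Then
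\[
 y_{t+1}-y_t=-\big(\zeta_t,\ \hat\eta_t\E U^{(1)}_t,\ \hat\eta_t\E U^{(2)}_t\big).
\]
On every outcome, $|U_t^{(2)}|\le3Tc_t$ and $|U^{(1)}_t|\le(2b/\delta)/(b+n_1\hat\eps_t)\le4200T^2c_t$. Each ideal coordinate therefore stays within $4200T^4$ of zero, and each block average has variance at most $4200^2T^8/n_1$. By Chebyshev's inequality and a union bound, with probability at least $3/4$,
\begin{equation}\label{eq:close}
 \norm{Y(\x_t^{\rm ideal})-y_t}_2\le\frac1{100T}\qquad\text{for all }t\le T.
\end{equation}

\emph{The objective.} Define
\[
 P_t=(0,b',a_t),\qquad F_1=500\Delta,\qquad F_{t+1}=F_t+\ip{P_t}{y_{t+1}-y_t}+\zeta_t^2 .
\]
We check the hypotheses of Proposition~\ref{prop:interp}. Since $|Z_t-Z_k|\le\norm{y_t-y_k}_2$, the first follows from Proposition~\ref{prop:lag}(i). For $k<t$ and $r\in\{k,t\}$, parts (i) and (ii) of that proposition give
\[
 |F_t-F_k-\ip{P_r}{y_t-y_k}|
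 \le\sum_{j=k}^{t-1}\big(|a_j-a_r|\,\zeta_j+\zeta_j^2\big)\le2(Z_t-Z_k)^2 ,
\]
which is the second. Since $\norm{P_t}_2^2\le442\Delta$, the third follows once we show that
\begin{equation}\label{eq:budget}
 F_1-F_{t+1}=\sum_{k\le t}\big(W_k-\zeta_k^2+\hat\eta_kb'\,\E U_k^{(1)}\big)\le28\Delta .
\end{equation}

In Case~1, \eqref{eq:budget} follows from Proposition~\ref{prop:lag}(iii), because $A^2\le\Delta$ and $A\le A_1$.

In Case~2, Proposition~\ref{prop:up} gives $\hat\eta_kb\,\E U_k^{(1)}\le-\zeta_kb/7$ for all $k$. For $k\ge t_0$ we have $W_k\le3\zeta_kA^2/S=\zeta_kb/7$. Only the steps before $t_0$ can contribute positively, and they contribute at most $2A^2$.

In Case~3, some $\hat\eps_t$ exceeds $1/(n_1T^3)$. Regularity and $1-\beta_2^T\le T\rho_2$ give $\max_t\hat\eps_t\le T^2\min_t\hat\eps_t$. Thus $\hat\eps_k\ge1/(n_1T^5)$ for all $k$, and
\[
 |\E U_k^{(2)}|\le\frac A{n_2\hat\eps_k}=\frac{Ac_k(T+1/\hat\eps_k)}{n_2}\le\frac{Ac_k}{T^2}.
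\]
It follows that $\sum_k|W_k|\le A^2T^{-2}\sum_k\zeta_k\le A^2$.

This proves \eqref{eq:budget}. Let $F$ be given by Proposition~\ref{prop:interp}. Since $F\ge0$ and $y_1=0$, the gap is at most $500\Delta$.

\emph{The oracle.} At time $t$ and query $\x$, compute
\[
 r=\nabla F(Y(\x))-(1/T,\ b',\ a_t).
\]
If $\norm r_\infty>2/T$, return $\nabla f(\x)$. Otherwise return
\[
 g_{t,i}=\frac{G_t^{(i)}+4TB_t\,r_j}{n_j}\qquad\text{for $i$ in block }j,
\]
with the $B_t$ independent of the inputs. The time-$t$ variables are independent of the past, so this oracle is unbiased. Its noise on coordinate $i$, multiplied by $n_j$, is the centered input plus $(4TB_t-1)r_j$. The latter is at most $8$ in magnitude. Hence \eqref{eq:ht} holds with $500\bm\omega$.

With probability at least $1/2$, all $B_t$ vanish and \eqref{eq:close} holds. On this event the actual and ideal runs agree, by induction on $t$. Indeed, if they agree up to $\x_t$, then $\norm{\nabla F(Y(\x_t))-P_t}_2\le1/(8T)$. So $\norm r_\infty\le2/T$, and the oracle returns the ideal input. The same estimate and $A\ge1/T$ give $\norm{\nabla f(\x_t)}_1\ge|a_t|-A/8$. Therefore $R_T\ge\frac12(A/4-A/8)=A/16$, proving (a).

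For (b), use the version of Proposition~\ref{prop:lag} with $S=1$, and take $A=\min\{1,\sqrt\Delta,A_1\}$. Only Case~1 occurs. That case uses neither $\beta_1\le\beta_2$ nor regularity, and the noise on coordinate $i$ is at most $10\omega_i$.

Finally, if all offsets vanish, the responses do not depend on the block sizes and Case~3 does not occur. The proof then works with three blocks of equal size $n_1$, as claimed in the remark on balanced problems.\qed

\paragraph{Proof of Theorem~\ref{thm:upper}.}
Either hypothesis implies $\rho_2T\ge1$, so $\br_j=\rho_j$. Write $\av z=T^{-1}\sum_{t\le T}\E z_t$. We work on one coordinate and omit its index until we sum. In this proof $a_t=\nabla_if(\x_t)$ and $\xi_t=g_t-a_t$. We repeatedly use
\begin{equation}\label{eq:kernel}
 \rho_1\sum_{j\ge0}(\beta_1/\sqrt{\beta_2})^j\le\frac{\rho_1}{1-\sqrt{\beta_1}}\le2 .
\end{equation}

\emph{The size of the updates.} By \eqref{eq:kernel} and $v_t\ge\rho_2\beta_2^{t-k}g_k^2$, we have $|u_t|\le2/\sqrt{\rho_2}$. In case~(i), Cauchy--Schwarz gives $|u_t|\le1$. Integrating \eqref{eq:gc} gives the descent inequality
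\[
 f(\x')\le f(\x)+\ip{\nabla f(\x)}{\x'-\x}+\tfrac12\norm{\x'-\x}_D^2 ,
\]
and hence $\norm{\nabla f(\x_1)}_{D^{-1}}^2\le2\Delta$. Since $\norm{\cdot}_1\le\sqrt L\norm{\cdot}_{D^{-1}}$, it follows from \eqref{eq:gc} that
\[
 \sum_i\E\sqrt{v_{T,i}}\le\sum_{t\le T}\E\norm{\g_t}_1\le\Gamma .
\]

We introduce deterministic offsets that are used only in the analysis. Let $\theta_i=\rho_2\sigma(\Gamma^{-1}\E\sqrt{v_{T,i}}+1/d)$ in case~(i), and $\theta_i=0$ in case~(ii). Then $\sum_i\theta_i\le2\rho_2\sigma$. Put
\[
 \eps'=\eps+\theta_i>0,\quad h_t=\frac1{\sqrt{v_t}+\eps'},\quad
 \tilde u_t=m_th_t,\quad K_t=m_t^2h_t,\quad r_t=\sqrt{\rho_2}\,|g_t|h_t\le1 .
\]
Note that $h_t\le\beta_2^{-(t-k)/2}h_k$ for $k\le t$. The usual logarithmic telescoping argument~\citep{defossez} gives
\[
 \sum_{t\le T}r_t^2\le\sum_{t\le T}\log\frac{v_t+\eps'^2}{\beta_2(v_{t-1}+\eps'^2)}
 \le2\log\Big(1+\frac{\sqrt{v_T}}{\eps'}\Big)+2\rho_2T .
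\]
By Jensen's inequality and the hypothesis, $\av r^2\le4\rho_2$. Since
\[
 |\tilde u_t|\le\frac{\rho_1}{\sqrt{\rho_2}}\sum_{k\le t}(\beta_1/\sqrt{\beta_2})^{t-k}r_k ,
\]
Young's convolution inequality and \eqref{eq:kernel} give $\av\tilde u^2\le16$. Thus $\av u^2\le16$ in both cases. Summing the descent inequality now yields
\begin{equation}\label{eq:descent}
 \sum_i\av[a_iu_i]\le\frac\Delta{\eta T}+8\eta L .
\end{equation}

\emph{The momentum energy.} Squaring $\beta_1m_{t-1}=m_t-\rho_1g_t$ gives $2\rho_1g_tm_t\ge m_t^2-\beta_1^2m_{t-1}^2$. Since $\beta_1h_t\le h_{t-1}$, we obtain $2\rho_1g_t\tilde u_t\ge K_t-\beta_1K_{t-1}$. Summing over $t$ gives
\begin{equation}\label{eq:energy}
 \tfrac12\av K\le\av[g\tilde u]=\av[au]+\av[\xi\tilde u]+\av[a(\tilde u-u)] .
\end{equation}
Write $\E_t$ for expectation given $\F_{t-1}$, and let $\nu_t=\E_t[|\xi_t|r_t]$. H\"older's inequality, $r_t\le1$ and $p/(p-1)\ge2$ give $\nu_t\le\sigma_i(\E_tr_t^2)^{1-1/p}$. As $2-2/p\le1$, Jensen's inequality gives
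\[
 (\av\nu^2)^{1/2}\le2\sigma_i\rho_2^{1-1/p}.
\]
The variable $h_t^\circ=1/(\sqrt{\beta_2v_{t-1}}+\eps')$ is $\F_{t-1}$-measurable. It satisfies $0\le h_t^\circ-h_t\le h_t^\circ r_t$ and $\beta_1h^\circ_t\le h_{t-1}$. Using $\E_t\xi_t=0$,
\[
 \E_t[\xi_t\tilde u_t]=\rho_1\E_t[\xi_tg_th_t]+\beta_1m_{t-1}\E_t[\xi_t(h_t-h_t^\circ)]
 \le\Big(\frac{\rho_1}{\sqrt{\rho_2}}+|\tilde u_{t-1}|\Big)\nu_t .
\]
The last term of \eqref{eq:energy} vanishes in case~(ii). In case~(i), $|\tilde u_t-u_t|\le\theta_ih_t$, and
\[
 \theta_i|a_t|\,\E_th_t=\theta_i\big|\E_t[g_th_t]-\E_t[\xi_t(h_t-h_t^\circ)]\big|
 \le\frac{\theta_i}{\sqrt{\rho_2}}+\nu_t .
\]
Insert these estimates in \eqref{eq:energy}, apply Cauchy--Schwarz, and sum over coordinates. With \eqref{eq:descent}, $\sigma\le s$ and $\sigma\rho_2^{1-1/p}=s\sqrt{\rho_2}$, we get
\begin{equation}\label{eq:K}
 \mathcal K:=\sum_i\av K_i\lesssim\frac\Delta{\eta T}+\eta L+s(\sqrt{\rho_2}+\rho_1).
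\end{equation}

\emph{The tracking error.} As in \citet{yuopen}, write $m_t=a_t-\tau_t+N_t$, where
\[
 \tau_t=\beta_1^ta_1+\sum_{k=2}^t\beta_1^{t-k+1}(a_k-a_{k-1}),\qquad
 N_t=\rho_1\sum_{k\le t}\beta_1^{t-k}\xi_k .
\]
By \eqref{eq:gc}, $\av\norm{\uvec}_D^2\le16L$ and Young's convolution inequality,
\begin{equation}\label{eq:T}
 \mathcal T:=\big(L\,\av\norm{\bm\tau}_{D^{-1}}^2\big)^{1/2}
 \le\sqrt{\frac{2\Delta L}{\rho_1T}}+\frac{4\eta L}{\rho_1}
 \lesssim\frac\Delta{\eta T}+\frac{\eta L}{\rho_1}.
\end{equation}
Martingale differences $X_k$ satisfy $\E|\sum_kX_k|^p\le2\sum_k\E|X_k|^p$ for $1\le p\le2$~\citep{vbe}. Since $\rho_1\ge\rho_2$, this gives $\sum_i\E|N_{t,i}|\le2\sigma\rho_1^{1-1/p}\le2s\sqrt{\rho_1}$.

\emph{The denominator.} We adapt the self-bounding step of \citet{kimfan}, with the momentum in place of the true gradient. Let $[z]_t=(\rho_2\sum_{k\le t}\beta_2^{t-k}z_k^2)^{1/2}$. Since $g=m+\tau+\xi-N$,
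\[
 1/h_t\le\eps'+[m]_t+[\tau]_t+[\xi]_t+[N]_t .
\]
From $m_k^2=K_k/h_k\le\beta_2^{-(t-k)/2}K_k/h_t$ and the arithmetic--geometric mean inequality,
\[
 [m]_t\le\frac1{2h_t}+\frac{\rho_2}2\sum_{k\le t}\beta_2^{(t-k)/2}K_k .
\]
The last term has expected time average at most $\av K$. Young's convolution inequality and \eqref{eq:kernel} give $[N]_t\le2[\xi]_t$. Subadditivity of $z\mapsto z^{p/2}$ gives
\[
 \E\,[\xi]_t\le\sigma_i\Big(\sum_{j\ge0}(\rho_2\beta_2^j)^{p/2}\Big)^{1/p}\le2\sigma_i\rho_2^{1/2-1/p}.
\]
Cauchy--Schwarz gives $\sum_i\av\,[\tau_i]\le\mathcal T$. The offsets $\eps'$ sum to at most $3\sigma$. Altogether,
\[
 \sum_i\av(1/h_i)\lesssim s+\mathcal T+\mathcal K .
\]

\emph{Conclusion.} Apply Cauchy--Schwarz to $|m_t|=\sqrt{K_t}\sqrt{1/h_t}$, jointly over coordinates, times and outcomes. This gives $\av\norm{\m}_1\lesssim\sqrt{\mathcal K(s+\mathcal T+\mathcal K)}$. Since $a_t=m_t+\tau_t-N_t$,
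\[
 R_T\lesssim\sqrt{s\mathcal K}+\mathcal K+\mathcal T+s\sqrt{\rho_1}.
\]
Now \eqref{eq:upper} follows from \eqref{eq:K}, \eqref{eq:T} and $\sqrt{s\eta L}\le\eta L/\rho_1+s\rho_1$.

For the last assertion, let $\mu=(s\Delta L/(\rho_1T))^{1/3}$, so that $\mu\le\Phi\le s$. With $\eta=\rho_1\mu/L$, the first three terms of \eqref{eq:upper} are $\mu^2/s$, $\mu$ and $\mu$. The last is at most $2s\rho_2^{1/4}$, because $\rho_1^2\le\rho_2$.\qed

\paragraph{Proof of Corollary~\ref{cor:rate}.}
Let $z=\Delta L/(\sigma^2\kappa T)$. The constraint $\rho_1\le\kappa\rho_2$ implies $\br_1\le\kappa\br_2$, so
\[
 \Phi/\sigma\ge\br_2^{\,3/4-1/p}+\big(z\,\br_2^{\,-1/2-1/p}\big)^{1/3}.
\]
For $p>4/3$, the first term increases in $\br_2$ and the second decreases. They meet at $\rho_\star=z^{4p/(11p-8)}$, where both equal $z^{(3p-4)/(11p-8)}$. This value tends to zero as $T$ grows, so Theorem~\ref{thm:lower}(a) gives the lower bound for large $T$.

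For the upper bound, take $\rho_2=\rho_\star$, $\rho_1=\kappa\rho_\star$ and the step size of Theorem~\ref{thm:upper}. Since $k<2p/(9p-8)$, we have $\rho_1^2/\rho_2=\kappa^2\rho_\star\to0$. Since $k<(7p-8)/(4p)$, the product $\rho_2T$ grows at least like a positive power of $T$. Both $\Gamma$ and $d$ are polynomially bounded in $T$. So hypothesis~(ii) holds with $\eps=\sigma/d$ for large $T$, and $R_T\lesssim\Phi=2\sigma z^{(3p-4)/(11p-8)}$. When $\kappa=1$, hypothesis~(i) holds as well. It permits $\eps=0$ and does not involve $d$.\qed

\end{document}
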